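# Near-Lossless Discretization of Linear Systems with Polytopic Inputs by Linear Programs of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous-time linear time-invariant system with inputs in a polytope, we construct a linearly constrained discrete-time model that reproduces the sampled trajectories of all measurable inputs to accuracy $\varepsilon$ over a finite horizon. Its size is polynomial in $\log(1/\varepsilon)$. Models that parametrize the input linearly need size $\Omega(\varepsilon^{-1/2})$ already for the double integrator. First, we show that the reachable set, in the absence of state constraints, is within Hausdorff distance $\varepsilon$ of the projection of an explicit linear program. The construction takes time polynomial in the length of the data, $\log(1/\varepsilon)$, and the product of the sampling time with the norm of the system matrix. This holds whenever the input set is a Minkowski sum of polytopes with a bounded number of vertices, as boxes and zonotopes are. Second, we obtain a mixed-integer linear program that optimizes signal temporal logic robustness over all measurable inputs to accuracy $\varepsilon$. It covers every formula evaluated at the sampling instants, without additional binary variables. With logarithmically many more, it covers continuous-time formulas built from literals by conjunction, disjunction and *eventually*. Third, we recover a piecewise constant input from any solution in polynomial time. The exponents of the polynomials are large.

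## I. Introduction

Vehicles and robots have to meet deadlines with actuators of limited strength. Signal temporal logic (STL) [2] expresses such tasks, and for discrete-time linear systems they can be solved exactly by a mixed-integer linear program (MILP) [3].

A continuous-time plant must first be replaced by a discrete-time model. Pirastehzad and Besselink [1] organize this into discretization, planning and continuous-time execution. Their model retains only piecewise polynomial inputs, so it can declare a feasible task infeasible. This paper asks how many linear constraints a model needs in order to lose almost none of the plant's capability. The answer is exponentially smaller than what any linear parametrization of the input can achieve.

### A. Related Works

The scheme in [1] and spline-based planners such as [4] use polynomial coefficients as decision variables and constrain them through the Bernstein basis. Reachability analysis commonly approximates reachable sets by zonotopes, with generators added at each time step [5], [6]. Section VI shows that fixed-knot parametrizations and zonotopes both need size $\Omega(\varepsilon^{-1/2})$. Support functions [7] and boundary parametrizations [8] describe reachable sets to high accuracy, but they do not give a small system of linear constraints that can be placed in an MILP.

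Logarithmic dependence on the accuracy is known for some special convex sets. Ben-Tal and Nemirovski [9] obtained it for the second-order cone by repeated folding. The closest result to ours is that of Bogomolov, Fiorini, Maksimenko and Pashkovich [10]. They describe the convex hull of $2^L$ consecutive integer points of the degree-$d$ moment curve with $O(L)^{\lfloor d/2\rfloor}$ inequalities. Smaller descriptions of its trigonometric analogue use semidefinite constraints [11].

In control terms, the polytope in [10] describes a single nonnegative input with no upper bound. Reachable sets also require saturation, several input directions, and a degree $d$ that grows with the accuracy. To our knowledge, no polylogarithmic bound has been published for them.

### B. Contributions

First, we give an exact linear description, of size polynomial in $d$ and $L$, of the moments up to order $d$ of all simplex-valued sequences of length $2^L$. The simplex has a fixed number of vertices (Theorem 1). For two vertices, the polytope of [10] is a vertex figure of this set.

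Second, we deduce that reachable sets under polytopic input constraints have $\varepsilon$-accurate linear descriptions of size polynomial in $\log(1/\varepsilon)$. Under Assumption 1, the size is also polynomial in the length of the data and in $\|A_c\|\tau$ (Theorem 2).

Third, we use this model in the three-step scheme of [1] and obtain an STL planner that is near-optimal among all measurable inputs (Theorem 3). It handles arbitrary formulas at the sampling instants, and the *reach formulas* of Section II in continuous time. We do not obtain a corresponding result for *always* and *until* constraints between samples. The exponents are too large for direct implementation.

The construction combines the idea of superposing different parts of a set [9] with hashing, which was used for linear descriptions in [12]. It also uses path formulations of dynamic programs [13], disjunctive formulations [14], and small-bias sample spaces [15].

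Section II states the problem. Sections III, IV and V treat discretization, planning and execution. Section VI gives lower bounds for an example, and Section VII concludes.

### C. Notation

We write $[\![k_1,k_2]\!]$ for an integer interval and $\|\cdot\|$ for the maximum norm and its induced matrix norm. Logarithms have base 2, and $\log^+=\max(\log,0)$. Sets are identified with their indicator functions. The probability simplex in $\mathbb R^r$ is $\Delta_r$.

A *formulation* of a polytope is a system of rational linear inequalities together with a linear map that sends its solution set onto the polytope. Its *size* is its encoding length.

## II. Problem Statement

### A. Signal Temporal Logic Specifications

A formula $\mathfrak S_c$ is built from predicates $\gamma^\top x+\beta>0$, scaled so that $\|\gamma\|_1\le1$. The operators are $\neg,\wedge,\vee$ and the bounded temporal operators $\mathrm G$ (always), $\mathrm F$ (eventually) and $\mathrm U$ (until).

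The *robustness* of a signal [3], [16] assigns the value $\gamma^\top x+\beta$ to a predicate. Negation changes the sign, conjunction and universal quantification become infima, and disjunction and existential quantification become suprema. Robustness is 1-Lipschitz in the signal, and positive robustness implies satisfaction.

As in [1], the sampling time $\tau$ divides all time bounds. Dividing these bounds by $\tau$ gives a discrete-time formula $\mathfrak S_d$ with horizon $H$. A *reach formula* is built from predicates and negated predicates using only $\wedge$, $\vee$ and $\mathrm F$.

### B. Near-Lossless Discretization

Consider the system
$$\dot x(t)=A_cx(t)+B_cu(t),\qquad x(0)=x_0, \tag{1}$$
with rational data. An input is *admissible* if it is measurable and takes values in $\mathcal U$.

**Assumption 1.** For a fixed integer $r\ge2$, we have $\mathcal U=\mathcal U_1+\dots+\mathcal U_\ell$, where each $\mathcal U_j$ is given as the convex hull of $r$ rational points.

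Every single polytope satisfies this assumption for some $r$. All boxes and zonotopes satisfy it with $r=2$. Throughout, the exponent and constants of a polynomial bound may depend on $r$ and on nothing else.

The sampled trajectories of (1) are exactly the solutions of $x_{k+1}\in e^{A_c\tau}x_k+\mathcal R_\tau$, where
$$\mathcal R_\tau=\Big\{\int_0^\tau e^{A_c(\tau-t)}B_cu(t)\,dt : u\text{ admissible}\Big\}.$$

*Near-Lossless Discretization Problem:* Find a small formulation of a polytope within Hausdorff distance $\varepsilon$ of $\mathcal R_\tau$, together with a method that converts its solutions into admissible inputs.

## III. Discretization

We cut the sampling interval into exponentially many slots and replace the matrix exponential by a polynomial. The main task is then to describe the resulting polytope with far fewer variables than slots.

### A. The Moment Polytope

Let $b=\lceil\log(200r)\rceil$, let $d\ge1$, and let $L$ be a positive multiple of $b$. Put $\Omega=[\![0,2^L-1]\!]$ and
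$$\mathcal Z_{d,L}=\Big\{(y_{ik})_{1\le i\le r,\ 0\le k\le d} : y_{ik}=\sum_{t\in\Omega}t^ku_i(t)\text{ for some }u:\Omega\to\Delta_r\Big\}.$$
The indices $i$ are called *labels*. By the separation theorem, $y\in\mathcal Z_{d,L}$ if and only if
$$S:=\sum_{t\in\Omega}\max_i p_i(t)-\sum_{i,k}p_{ik}y_{ik}\ge0 \tag{2}$$
for all real polynomials $p_i(t)=\sum_{k\le d}p_{ik}t^k$. We use the parameters
$$\kappa=\lceil\log(8rd)\rceil,\qquad T=2^{\kappa+1}dL,\qquad K=2^{14}r^3T.$$

A *cell* $J$ of height $h=h(J)$ is an interval $[\![s,s+2^h-1]\!]\subseteq\Omega$ whose left endpoint $s=s(J)$ is divisible by $2^h$. Its *index* is $s/2^h$. Outside the appendix, the heights of cells are multiples of $b$. A cell of positive height then has $2^b$ children $J_c$, numbered from the left by $c\in[\![0,2^b-1]\!]$.

To prove (2) for given polynomials, it suffices to subdivide the few cells near the roots of the differences $p_i-p_j$. A formulation cannot know these cells in advance, so ours records only sums over large classes of cells. Using a class in place of a cell introduces errors. We will show that the slack of (2) elsewhere covers them.

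### B. Local Inequalities

The *Bernstein moments* of a function $v$ on $[\![0,2^h-1]\!]$ are
$$\sum_x\binom dk\Big(\frac x{2^h}\Big)^k\Big(1-\frac x{2^h}\Big)^{d-k}v(x),\qquad 0\le k\le d .$$
They add up to the *mass* $\bar v=\sum_xv(x)$.

A *block* of height $h$ is a tuple $v=(v_1,\dots,v_r)$ of real functions on $[\![0,2^h-1]\!]$ with $\sum_iv_i\equiv1$. A *type* $\theta$ consists of an ordering of the labels and numbers $\lambda_i\in\{0,1,2,4,\dots,2^h\}$. The pair $(\theta,v)$ is *consistent* if:

- all Bernstein moments of all $v_i$ are nonnegative;
- $\lambda_i\le\bar v_i\le2\lambda_i$ for all $i$;
- the masses are nonincreasing along the ordering.

Let $\mathcal F_h$ be the vector space of expressions
$$f(\theta,v)=f_\theta+\sum_i\sum_xP_{\theta,i}(x)v_i(x),$$
where $f_\theta\in\mathbb R$ and each $P_{\theta,i}$ is a polynomial of degree at most $d$. Inequalities between such expressions are understood on consistent pairs.

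For $f\in\mathcal F_h$ and $f_c\in\mathcal F_{h-b}$, we write $f\succeq(f_c)_c$ if
$$f(\theta,v)\ge\sum_cf_c(\theta_c,v^c)$$
whenever $(\theta,v)$ and all $(\theta_c,v^c)$ are consistent. Here $v^c$ is the $c$-th sub-block of $v$, shifted to the origin.

For a pair of labels $e=\{i,j\}$, let $\alpha_e\in\mathcal F_h$ be the mass of the label that comes later in the ordering. On consistent pairs, $\alpha_e=\min(\bar v_i,\bar v_j)$. Hence
$$\alpha_e\ge0,\qquad \alpha_e\succeq(\alpha_e)_c. \tag{3}$$

### C. Classes of Cells

Write $t=\sum_jt_j2^j$ in binary. A *parity check* is the sum modulo 2 of a set of bits of $t$. The following lemma, proved in the appendix, provides short lists of checks that separate a cell near a root from all other places where the polynomial is small.

**Lemma 1.** In time $(dLK)^{O(1)}$ one can construct a family $\mathcal H$ of lists, each of $O(\log(dLK))$ parity checks, with the following property.

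Let $s\in\Omega$ and $h\in[\![0,L-1]\!]$. Let $a$ range over a multiset of at most $d$ complex numbers, one of which satisfies $|a-s|\le2^h$. Then there is a list in $\mathcal H$, involving only bits $j\ge h$, for which the following holds. If $t\in\Omega$ agrees with $s$ on every check and $\lfloor t/2^h\rfloor\ne\lfloor s/2^h\rfloor$, then $|t-s|\ge2^h$, $|t-a|\ge2^h$ for every $a$, and
$$\prod_a\frac{|t-a|}{|a-s|+2^h}\ge K\Big(\frac{|t-s|}{2^h}\Big)^{1/4}. \tag{4}$$

A *program* is a sequence of maps $\pi_L,\dots,\pi_0$ on $\Omega$ such that $\pi_L$ is constant and $\pi_j(t)$ is a function of $\pi_{j+1}(t)$ and $t_j$. It *stops at height $h$* if $\pi_j=\pi_h$ for all $j\le h$. We use two kinds of *basic programs*.

1. For a list in $\mathcal H$, the state $\pi_j(t)$ consists of the contributions of the bits $t_{L-1},\dots,t_j$ to its checks.
2. The *residue program* $(q,i)$ has states $\pi_j(t)=\lfloor t/2^{\max(i,j)}\rfloor \bmod q$. Here $0\le i\le L$, and $q$ is any positive integer up to the $L(2^bT)^2$-th prime.

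There are polynomially many basic programs, each with polynomially many states. A *product* of programs runs them in parallel. A *class of height $h$* is a level set of $\pi_h$, where $\pi$ is a product of at most $r^2$ basic programs that stop at height $h$. It is also a class of every smaller height.

The *atoms of height $h$* of a product $\pi$ of at most $4r^2$ basic programs are the sets
$$\{t:\pi_h(t)=z\}\quad\text{and}\quad\{t:\pi_{j+1}(t)=z',\ t_j=z'',\ \pi_h(t)=z\},\qquad h\le j<L .$$
Let $\mathcal W_h$ be the span, and $\mathcal K_h$ the convex cone, of all atoms of height $h$ of all such products. Their elements are constant on cells of height $h$.

**Lemma 2.** A nonnegative function in the span of the height-$h$ atoms of a single product belongs to $\mathcal K_h$.

*Proof.* Fix a final state $z$. The bit strings leading to $z$ are exactly the paths from the initial state to $z$ in the layered transition graph. On these paths the function is a constant plus a sum of edge weights.

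Add to each edge weight the shortest distance from the initial state to its tail, and subtract the shortest distance to its head. The weights become nonnegative, and the compensating constant is the minimum of the function over these paths. This is nonnegative too. Summing over $z$ proves the claim. ∎

The next lemma extends this to an inequality involving many different programs.

**Lemma 3.** Let $\mathcal A$ be a nonempty set of at most $T$ cells of positive height that is closed under taking parents. Call $I$ a *leaf* if its parent is in $\mathcal A$ and $I\notin\mathcal A$. For each leaf, let $Y_I\supseteq I$ be a class of height $h(I)$. Let $X$ be the symmetric difference of two classes of height $h$, and suppose that every leaf meeting $X$ has height at least $h$. Then
$$\sum_{\text{leaves }I:\ I\cap X\ne\emptyset}2^{(h(I)-h)/b}\,Y_I-X\in\mathcal K_h .$$

*Proof.* Call the children of members of $\mathcal A$ *nodes*. There are at most $2^bT$ of them. The differences of indices of distinct nodes of equal height have fewer than $L(2^bT)^2$ prime factors in total. Some available modulus $q$ therefore gives distinct residues to the nodes of each height.

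Let $E_I$ be the set of $t$ whose cell of height $h(I)$ has the same index modulo $q$ as $I$. From now on $I$ ranges over the leaves meeting $X$. Put $\chi_i=X\sum_{h(I)\ge i}E_I$. For $i\ge h$ we have, pointwise,
$$X\le\chi_h,\qquad XE_I\le Y_I+E_I\chi_{i+b}\ \ \text{if }h(I)=i,\qquad \sum_{h(I)=i}E_I\chi_{i+b}\le\chi_{i+b}.$$
The first inequality holds because the leaves partition $\Omega$. For the second, let $t\in(X\cap E_I)\setminus I$. The cell of height $i$ containing $t$ is then not a node, so the leaf containing $t$ has larger height. The third holds because the sets $E_I$ of one height are disjoint.

Each inequality involves only the programs of $X$, those of at most one $Y_I$, and the residue programs $(q,h)$ and $(q,i)$. In their product, $X$, $Y_I$ and the sets $E_I$ of height $i$ are determined by the final state. Every other $E_I$ is determined by one intermediate state. By Lemma 2, each inequality holds in the order defined by $\mathcal K_h$.

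In that order we obtain $\chi_i\le2\chi_{i+b}+\sum_{h(I)=i}Y_I$. Iterating upwards from $i=h$ completes the proof. ∎

### D. The Linear Program

The unknowns are bilinear forms $\langle\cdot,\cdot\rangle_h$ on $\mathcal W_h\times\mathcal F_h$, for $h=0,b,\dots,L$. For a class $W$ of height $h\ge b$, put
$$W^c=W\cap\{t:\lfloor t/2^{h-b}\rfloor\equiv c \bmod 2^b\}.$$
We impose three groups of constraints.

- **(C1)** $\langle1,1\rangle_L=1$.
- **(C2)** $\langle w,f\rangle_h\ge0$ for every atom $w$ of height $h$ and every $f\ge0$.
- **(C3)** $\langle W,f\rangle_h\ge\sum_c\langle W^c,f_c\rangle_{h-b}$ for every class $W$ of height $h\ge b$ and all $f\succeq(f_c)_c$.

The output is $y_{ik}=\langle1,\sum_xx^kv_i(x)\rangle_L$.

These constraints can be written down in time polynomial in $d$ and $L$. There are polynomially many atoms, classes and types. The inner product of two atoms is a path count in a product program. Thus the Gram matrix of the atoms, and with it a basis of $\mathcal W_h$, is computable in polynomial time.

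For a fixed type, the moment vectors of consistent blocks form an explicit polytope. By the bipolar theorem, (C2) says that $\langle w,\cdot\rangle_h$ is a nonnegative combination of evaluations at points of these polytopes. This is expressed by one homogenized copy of each polytope, as in [14]. The same applies to (C3), with one polytope for each tuple $(\theta,(\theta_c)_c)$. There are polynomially many such tuples because $r$ and $b$ are fixed.

Now let $u:\Omega\to\Delta_r$ take values at the vertices of $\Delta_r$. Its restriction to a cell $C$ has integer masses, so it is consistent with some type $\theta_C$. The forms
$$\langle w,f\rangle_h=\sum_{h(C)=h}w(C)\,f(\theta_C,u|_C)$$
satisfy (C1)–(C3) and output the moments of $u$. By convexity, the set of outputs contains $\mathcal Z_{d,L}$.

### E. Exactness

For the converse, fix a solution of (C1)–(C3) and polynomials $p_1,\dots,p_r$ of degree at most $d$. We prove (2) in four steps.

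#### 1) Active cells

For $e=\{i,j\}$ with $i<j$, put $p_e=p_i-p_j$. A cell $J$ with left endpoint $s$ and height $h$ is *$e$-active* if $h>0$ and $p_e$ is nonconstant with a complex root $a$ satisfying $|a-s|<2^{h+\kappa}$. Otherwise it is *$e$-inactive*. Put $\mu_e(J)=|p_e(s)|$. For $e$-active $J$, put
$$M_e(J)=|\mathrm{lc}(p_e)|\prod_a\big(|a-s|+2^{h+\kappa}\big),$$
where $\mathrm{lc}$ is the leading coefficient and roots are counted with multiplicity.

**Lemma 4.** At most $T$ cells are $e$-active. The parent $J$ of an $e$-active cell $J'$ is $e$-active, and $M_e(J)\ge100r\,M_e(J')$. Moreover, if a function $v$ has nonnegative Bernstein moments, then
$$\Big|\sum_xp_e(s+x)v(x)\Big|\le M_e(J)\,\bar v\qquad\text{for $e$-active }J, \tag{5}$$
$$\Big|\sum_xp_e(s+x)v(x)-p_e(s)\bar v\Big|\le\frac{\mu_e(J)}{4r}\,\bar v\qquad\text{for $e$-inactive }J. \tag{6}$$

*Proof.* Each root activates at most $2^{\kappa+1}$ cells of each height, which gives the count. Since $2^h+2^{h-b+\kappa}\le2^{h+\kappa}$, activity passes to the parent, and no factor of $M_e$ increases from $J$ to $J'$. The factor of a root that activates $J'$ shrinks by a factor of at least $2^{b-1}\ge100r$.

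Write $p_e(s+x)$ as a product of $d$ complex affine factors, some possibly constant. Its $k$-th Bernstein coefficient on $[0,2^h]$ is the average of the products obtained by evaluating $k$ factors at $2^h$ and the others at $0$. This proves (5).

If $J$ is inactive and $h>0$, each such product is $p_e(s)$ times at most $d$ numbers within $2^{-\kappa}\le1/(8rd)$ of 1. This proves (6), which is trivial for $h=0$. ∎

Taking $v$ to be a unit vector shows that (5) and (6) also bound the values of $p_e$ on $J$. We call the maximal $e$-inactive cells *$e$-leaves*. They partition $\Omega$. The *loser* of $e$ on an $e$-leaf $I$ is the label in $e$ with the smaller value of $p_i(s(I))$, with ties broken arbitrarily.

#### 2) Truncated slacks

Put $g_i=\max_jp_j-p_i\ge0$. The slack of a block placed on the cell $J$ is
$$\sigma_J(v)=\sum_i\sum_xg_i(s+x)v_i(x)=\sum_{t\in J}\max_jp_j(t)-\sum_i\sum_xp_i(s+x)v_i(x).$$
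The second expression shows that $\sigma_J\in\mathcal F_h$. By (C1), $S=\langle1,\sigma_\Omega\rangle_L$.

We set aside a small part of this slack. Let $\zeta_i(J)$ be the sum of $\mu_e(I)/(16r^2)$ over the pairs $e$ that have an $e$-leaf $I\supseteq J$ with loser $i$. By (6), $g_i\ge\mu_e(I)/2$ on such a leaf. Therefore
$$0\le\zeta_i(J)\le g_i(t)/(8r)\qquad\text{for }t\in J. \tag{7}$$
Define
$$\tilde\sigma_J=\sigma_J-\sum_i\zeta_i(J)\bar v_i,\qquad \Phi_J=\sum_{e:\ J\text{ is }e\text{-active}}M_e(J)\,\alpha_e,\qquad R_J=\sum_{e:\ J\text{ is an }e\text{-leaf}}\frac{\mu_e(J)}{16r^2}\,\alpha_e .$$

**Lemma 5.** For every cell $J$ there is $\psi_J\in\mathcal F_{h(J)}$ such that
$$\psi_J\le\tilde\sigma_J,\qquad|\psi_J|\le100r\,\Phi_J,\qquad\psi_J\succeq(\psi_{J_c}+R_{J_c})_c\ \text{ if }h(J)>0 .$$
If $J$ is inactive for all pairs, then $\psi_J=0$.

*Proof.* Fix a consistent pair $(\theta,v)$ and let $i_*$ be the first label in its ordering. Then $\bar v_{i_*}\ge2^h/r$, and $\alpha_{\{i_*,i\}}=\bar v_i$ for $i\ne i_*$. With $\Gamma=\sum_{t\in J}g_{i_*}(t)$, we have
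$$\sigma_J=\Gamma+\sum_{i\ne i_*}\sum_x(p_{i_*}-p_i)(s+x)\,v_i(x).$$
We divide the labels $i\ne i_*$ into three groups according to the pair $e=\{i_*,i\}$.

- *$J$ is $e$-active.* By (5), these terms have total absolute value at most $\Phi_J$.
- *$J$ is $e$-inactive and $p_i(s)<p_{i_*}(s)$.* Let $P$ be the sum of $\mu_e(J)\bar v_i$ over this group. By (6), these terms add up to a number in $[P/2,2P]$.
- *$J$ is $e$-inactive and $p_i(s)\ge p_{i_*}(s)$.* By (6), each term lies in $[-(1+\frac1{4r})\mu_e(J)\bar v_i,\,0]$, while $\Gamma\ge(1-\frac1{4r})\mu_e(J)2^h$. Their sum is therefore at least $-\frac{4r+1}{4r-1}(1-\frac1r)\Gamma\ge-(1-\frac1{2r})\Gamma$.

It follows that $(\Gamma+P)/(2r)-\Phi_J\le\sigma_J\le2(\Gamma+P)+\Phi_J$. Averaging (7) over $J$ and using $g_i=g_{i_*}+p_{i_*}-p_i$ gives $\sum_i\zeta_i(J)\bar v_i\le(\Gamma+2P+\Phi_J)/(8r)$. Hence
$$\frac{\Gamma+P}{4r}-2\Phi_J\le\tilde\sigma_J\le2(\Gamma+P)+\Phi_J. \tag{8}$$

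Let $\hat P$ and $\hat\Phi$ be obtained from $P$ and $\Phi_J$ by replacing each $\bar v_i$ with $\lambda_i$. Like $\Gamma$, they depend only on $J$ and $\theta$. They satisfy $\hat P\le P\le2\hat P$ and $\hat\Phi\le\Phi_J\le2\hat\Phi$. Define, type by type,
$$\psi_J=\begin{cases}\Phi_J&\text{if }\Gamma+\hat P\ge24r\hat\Phi,\\ \tilde\sigma_J&\text{otherwise.}\end{cases}$$
In the first case, (8) gives $\tilde\sigma_J\ge6\hat\Phi-2\Phi_J\ge\Phi_J$. In the second, it gives $-2\Phi_J\le\tilde\sigma_J\le(96r+1)\Phi_J$. This proves the first two inequalities. If no pair is active, the first case applies and $\psi_J=0$.

For the third inequality, suppose first that $\psi_J=\tilde\sigma_J$ on the given type. The slack $\sigma_J$ is additive over sub-blocks, so
$$\tilde\sigma_J(v)=\sum_c\Big(\tilde\sigma_{J_c}(v^c)+\sum_i\big(\zeta_i(J_c)-\zeta_i(J)\big)\bar v_i^c\Big).$$
The first term in the bracket is at least $\psi_{J_c}$. The second is at least $R_{J_c}$, because the mass of the loser of $e$ is at least $\alpha_e$.

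Suppose next that $\psi_J=\Phi_J$, and split each $\alpha_e$ over the sub-blocks by (3). If $J_c$ is $e$-active, then $M_e(J)\ge100rM_e(J_c)$, so these pairs contribute at least $100r\Phi_{J_c}\ge\psi_{J_c}$. If $J_c$ is an $e$-leaf, then $J$ is $e$-active and $M_e(J)\ge\mu_e(J_c)$, so these pairs contribute at least $R_{J_c}$. ∎

#### 3) Replacing cells by classes

Call a cell *internal* if it is active for some pair. If $\Omega$ is not internal, then $\sigma_\Omega\ge\psi_\Omega=0$ and (2) follows from (C2). We therefore assume that it is.

Let $J$ be internal, with left endpoint $s$ and height $h$, and put $h'=h+\kappa+1$. Let $W_J$ be the set of $t$ that agree with $s$ on:

- the bits $h,\dots,h'-1$, which the residue program $(2^{\kappa+1},h)$ records;
- if $h'<L$, the list given by Lemma 1 for $s$, $h'$ and the roots of $p_e$, for each pair $e$ active at $J$.

Then $W_J\supseteq J$ is a class of height $h$, and $W_\Omega=\Omega$. For each child put $Y_{J_c}=(W_J)^c\supseteq J_c$. This is a class of height $h-b$, since it uses at most $\binom r2+2\le r^2$ basic programs. For internal $J\ne\Omega$, let $X_J$ be the symmetric difference of $Y_J$ and $W_J$.

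Lemma 5, with (C3) and (C2) respectively, gives
$$\langle W_J,\psi_J\rangle_h\ge\sum_c\langle Y_{J_c},\psi_{J_c}+R_{J_c}\rangle_{h-b},$$
$$\langle Y_J,\psi_J\rangle_h\ge\langle W_J,\psi_J\rangle_h-100r\langle X_J,\Phi_J\rangle_h .$$
Starting from $S\ge\langle W_\Omega,\psi_\Omega\rangle_L$ and applying these down the tree of internal cells, we obtain
$$S\ge\sum_e\Bigg(\sum_{\substack{I\ne\Omega\\ e\text{-leaf}}}\frac{\mu_e(I)}{16r^2}\langle Y_I,\alpha_e\rangle_{h(I)}-100r\sum_{\substack{J\ne\Omega\\ e\text{-active}}}M_e(J)\langle X_J,\alpha_e\rangle_{h(J)}\Bigg). \tag{9}$$

#### 4) Covering the errors

Let $J$ be $e$-active, with $s$, $h$ and $h'$ as above. Let $t\in W_J\setminus J$, and let $I$ be the $e$-leaf containing $t$. Since $t$ differs from $s$ in some bit $j\ge h'$, Lemma 1 applies.

All roots of $p_e$ are at distance at least $2^{h'}$ from $t$. The cell of height $h$ containing $t$ is thus $e$-inactive, and $h(I)\ge h>0$. For a root $a$ that activates $J$, inactivity of $I$ gives
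$$2^{h(I)+\kappa}\le|a-s(I)|\le2|t-s|+2^{h(I)}.$$
Hence $2^{h(I)-h}\le8|t-s|/2^{h'}$. Also $\mu_e(I)\ge|p_e(t)|/2$ by (6). Since $b\ge4$, inequality (4) yields
$$\mu_e(I)\ge\tfrac K4\,2^{(h(I)-h)/b}M_e(J). \tag{10}$$

Now let $J\neq\Omega$ have parent $J^+$. Then $X_J\subseteq(W_J\setminus J)\cup(W_{J^+}\setminus J^+)$. Applying the preceding argument to $J$ and to $J^+$, we find that every $e$-leaf $I$ meeting $X_J$ satisfies $h(I)\ge h$, and satisfies (10) with $K/8$ in place of $K/4$.

Apply Lemma 3 with $\mathcal A$ the set of $e$-active cells, and pair the result with $\alpha_e$ using (C2). By (3) and (C3), $\langle Y_I,\alpha_e\rangle_h\le\langle Y_I,\alpha_e\rangle_{h(I)}$. Therefore
$$M_e(J)\langle X_J,\alpha_e\rangle_h\le\frac8K\sum_{I\ e\text{-leaf}}\mu_e(I)\langle Y_I,\alpha_e\rangle_{h(I)} .$$
There are at most $T$ such cells $J$, and $800rT/K\le1/(16r^2)$. Every bracket in (9) is thus nonnegative, which proves (2). We have established the following result.

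**Theorem 1.** For fixed $r$, a formulation of $\mathcal Z_{d,L}$ can be constructed deterministically in time polynomial in $d$ and $L$.

### F. The Discrete-time Model

Let $\mathrm u_{j1},\dots,\mathrm u_{jr}$ generate $\mathcal U_j$, and let $V=\max_{j,i}\|B_c\mathrm u_{ji}\|$. Put $k_{ji}(t)=e^{A_c(\tau-t)}B_c\mathrm u_{ji}$, and let $\tilde k_{ji}$ be its Taylor polynomial of degree $d$ at $\tau$. On $[0,\tau]$,
$$\|k_{ji}-\tilde k_{ji}\|\le2^{-d}Ve^{2\|A_c\|\tau},\qquad\tau\|\dot k_{ji}\|\le Ve^{2\|A_c\|\tau}.$$

Cut $[0,\tau]$ into $2^L$ equal slots indexed by $\Omega$. The integral of $\tilde k_{ji}$ over slot $t$ is a polynomial $\Pi_{ji}(t)$ of degree at most $d$ with rational vector coefficients. Define
$$\mathcal Q_\tau=\Big\{\sum_{j,i}\sum_{t\in\Omega}\Pi_{ji}(t)\,u_i^j(t) : u^1,\dots,u^\ell:\Omega\to\Delta_r\Big\}.$$
This is a linear image of the product of $\ell$ copies of $\mathcal Z_{d,L}$.

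Every admissible input has the form $\sum_{j,i}w_i^j(\cdot)\mathrm u_{ji}$ with measurable weights $w^j(\cdot)\in\Delta_r$, for instance those of least Euclidean norm. Let $u^j$ be the slot averages of $w^j$. Replace $k_{ji}$ first by its slot averages and then by those of $\tilde k_{ji}$. This shows that the corresponding points of $\mathcal R_\tau$ and $\mathcal Q_\tau$ differ by at most
$$\ell\tau Ve^{2\|A_c\|\tau}\big(2^{-L}+2^{-d}\big). \tag{11}$$
Conversely, every choice of $u^1,\dots,u^\ell$ arises from weights that are constant on the slots. We take $d=L$ to be a multiple of $b$ just large enough to make (11) at most $\varepsilon$. Theorem 1 then gives the main result on reachable sets.

**Theorem 2.** Under Assumption 1, one can construct a formulation of a polytope $\mathcal Q_\tau$ within Hausdorff distance $\varepsilon$ of $\mathcal R_\tau$. The construction is deterministic. Its running time, and hence the size of the formulation, is polynomial in the encoding length of the data, $\|A_c\|\tau$, and $\log(1/\varepsilon)$.

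## IV. Planning

A *model step* of duration $\delta$ and accuracy $\varepsilon'\le1$ is the constraint
$$x^+=A_\delta x+w,\qquad w\in\mathcal Q_\delta .$$
Here $A_\delta$ is rational with $\|A_\delta-e^{A_c\delta}\|\le\varepsilon'$, and $\mathcal Q_\delta$ is given by Theorem 2 with accuracy $\varepsilon'$.

On $[0,H\tau]$, all trajectories of (1) are bounded by $\bar X=e^{\|A_c\|H\tau}(\|x_0\|+H\tau\ell V)$. A step of the model can be matched by the plant, and conversely, so that the distance between their states is multiplied by at most $2e^{\|A_c\|\delta}$ and then increased by at most $(1+\bar X)\varepsilon'$. After $N$ steps of total duration at most $H\tau$, the distance is at most
$$2^Ne^{\|A_c\|H\tau}(1+\bar X)\,\varepsilon'. \tag{12}$$
Given $\varepsilon\in(0,1)$, we choose $\varepsilon'$ to make (12) at most $\varepsilon/2$. The model states are then bounded by $\bar X+1$, which supplies the big-$M$ constants below.

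### A. Formulas at the Sampling Instants

The program $\mathcal M_d$ consists of $H$ model steps of duration $\tau$ and the robustness encoding of $\mathfrak S_d$ from [3]. That encoding represents each minimum and maximum exactly, using binary variables. The objective is to maximize the robustness. The model steps add only continuous variables.

### B. Reach Formulas in Continuous Time

Let $\mathfrak S_c$ be a reach formula with $k$ occurrences of $\mathrm F$. A *schedule* assigns a time to each occurrence. The time of an occurrence of $\mathrm F_{[t_1,t_2]}$ must exceed that of the nearest enclosing occurrence, or $0$ if there is none, by an amount in $[t_1,t_2]$.

Evaluate each literal at the time of its nearest enclosing occurrence, or at $0$ if there is none, and combine the values by minima and maxima. By induction on the formula, the robustness is the largest value obtained from a schedule.

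Rounding all times down to multiples of $2^{-l}\tau$ gives another schedule, because the time bounds are multiples of $\tau$. The value changes by at most $2^{-l}\tau(\|A_c\|\bar X+\ell V)$. Choose $l\ge0$ just large enough to make this at most $\varepsilon/2$.

The program $\mathcal M_c$ has $k$ consecutive segments, possibly empty, of total duration at most $H\tau$. Each duration is a multiple of $2^{-l}\tau$, written with $l+\lceil\log(H+1)\rceil$ binary digits. A digit equal to 1 imposes a model step of the corresponding duration, and a digit equal to 0 leaves the state unchanged.

Another $k^2$ binary variables assign each occurrence of $\mathrm F$ the time and state at the end of one segment. The schedule constraints are linear, and the objective is to maximize the value of the schedule. Every rounded schedule can be represented by sorting its times.

## V. Continuous-time Execution

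The input is not among the variables of these programs, so it has to be recovered from its moments.

**Lemma 6.** Given a rational $y\in\mathcal Z_{d,L}$, one can compute in polynomial time a map $u:\Omega\to\Delta_r$ with moments $y$ that is piecewise constant with $O(r^2d)$ pieces.

*Proof.* Using Theorem 1, maximize $\sum_ii\,y'_{i,d+1}$ over those $y'\in\mathcal Z_{d+1,L}$ whose moments of order at most $d$ equal $y$. Optimal dual multipliers of these equations give polynomials $p_i$ with leading terms $i\,t^{d+1}$ such that a maximizer $y'$ also maximizes $\sum p_{ik}y'_{ik}$ over all of $\mathcal Z_{d+1,L}$. Any $u$ representing $y'$ is therefore supported, at each $t$, on the labels that maximize $p_i(t)$.

The differences $p_i-p_j$ have degree $d+1$. Locating their real roots relative to the integers divides $\Omega$ into $O(r^2d)$ single points and $O(r^2d)$ intervals on which the maximizing label is unique and constant. This determines $u$ on the intervals. Its values at the single points are found from a linear program of polynomial size, which is feasible because $y'$ has a representation. ∎

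**Theorem 3.** Let Assumption 1 hold and let $\varepsilon\in(0,1)$. For an admissible input $u$, let $\rho(u)$ denote one of the following:

- **(a)** the robustness of an arbitrary formula $\mathfrak S_d$ on the samples $x(0),x(\tau),\dots,x(H\tau)$, in which case $\mathcal M=\mathcal M_d$;
- **(b)** the continuous-time robustness of a reach formula $\mathfrak S_c$, in which case $\mathcal M=\mathcal M_c$.

Then $\mathcal M$ can be constructed in time polynomial in the encoding length of the data, $H$, $\|A_c\|\tau$ and $\log(1/\varepsilon)$. Its optimal value is within $\varepsilon$ of $\sup_u\rho(u)$. From any rational feasible solution with objective value $\varrho$, one can compute in polynomial time a piecewise constant admissible input with $\rho(u)\ge\varrho-\varepsilon$.

In case (a), the only binary variables are those of the discrete-time encoding. In case (b), their number is $O(\log(2/\varepsilon))$ for fixed data.

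*Proof.* The number of model steps and $\log(1/\varepsilon')$ are polynomial in the stated quantities, so Theorem 2 gives the running time. The binary variables were counted in Section IV.

Take any admissible input. In case (b), also take an optimal schedule and round it, losing at most $\varepsilon/2$. By (12), the model can follow the plant to within $\varepsilon/2$ at the relevant instants. Since robustness is 1-Lipschitz, $\mathcal M$ has a solution of value at least $\rho(u)-\varepsilon$.

Conversely, a feasible solution contains $\ell$ moment vectors for each imposed model step. Apply Lemma 6 to each of them and use the resulting weights on the slots. If necessary, extend the input by a constant value in $\mathcal U$. By (11) and (12), the plant follows the model to within $\varepsilon/2$, so $\rho(u)\ge\varrho-\varepsilon$. ∎

In particular, if some measurable input has robustness greater than $2\varepsilon$, the following procedure returns an input that satisfies the formula, in the sense of (a) or (b).

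**Algorithm 1.**

1. *Discretization.* Choose $\varepsilon'$ by (12) and construct the model steps from (C1)–(C3).
2. *Planning.* Solve $\mathcal M_d$ or $\mathcal M_c$.
3. *Continuous-time execution.* Recover the input on each step by Lemma 6.

## VI. Example

Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with $|u|\le1$ and $\tau=1$. Up to scaling, this is the plant used in [1].

**Proposition 1.** For this system, the following hold.

1. Let $\mathcal V$ be a linear space of functions. If every point of $\mathcal R_1$ is within $\varepsilon$ of a point reached by an admissible input in $\mathcal V$, then $\dim\mathcal V\ge1/(6\sqrt\varepsilon)-1$.
2. Every polygon within Hausdorff distance $\varepsilon$ of $\mathcal R_1$ has at least $1/(9\sqrt\varepsilon)$ vertices. Each of its formulations has at least $\frac12\log(1/\varepsilon)-\log9$ inequalities.

*Proof.* For $a\in[0,1]$, the functional $-x_1+(1-a)x_2=\int_0^1(t-a)u\,dt$ is maximized on $\mathcal R_1$ by $u_a=\operatorname{sign}(t-a)$. An admissible $u$ falls short of the maximum by $\int|t-a|\,|u_a-u|\,dt$. If this is at most $2\eta$, then splitting the integral at $|t-a|=\sqrt\eta$ gives
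$$\|u_a-u\|_{L^1}\le6\sqrt\eta. \tag{13}$$

For the first claim, let $N<1/(6\sqrt\varepsilon)$ be a positive integer. By (13), each $u_{k/N}$ is within $6\sqrt\varepsilon$ of $\mathcal V$ in $L^1$. The $N$ differences $u_{(k-1)/N}-u_{k/N}$ have disjoint supports and norm $2/N$. They have approximants in $\mathcal V$ with error at most $12\sqrt\varepsilon<2/N$. By the triangle inequality, these approximants are linearly independent.

For the second claim, choose for each vertex an admissible input that reaches a point within $\varepsilon$ of it. If the vertex maximizes the functional for $a$, this input satisfies (13) with $\eta=2\varepsilon$. Since $\|u_a-u_{a'}\|_{L^1}=2|a-a'|$, one vertex cannot serve two parameters at distance $9\sqrt\varepsilon$ or more. Finally, the vertices have distinct faces as preimages, and a system of $k$ inequalities has at most $2^k$ nonempty faces. ∎

Thus holds, fixed-knot splines and the interpolating inputs of [1] need $\Omega(\varepsilon^{-1/2})$ coefficients, whatever mesh and degrees are used. Zonotopes need as many generators, because a planar zonotope has at most twice as many vertices as generators. The dependence on $\varepsilon$ in Theorem 2 is optimal up to the exponent of the logarithm.

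## VII. Conclusion

We showed that a linear system with polytopic inputs has a linearly constrained discrete-time model that matches all measurable inputs to accuracy $\varepsilon$ and has size polynomial in $\log(1/\varepsilon)$. The model supports near-optimal planning for STL formulas at the sampling instants and for reach formulas in continuous time. Its solutions can be executed by piecewise constant inputs.

It remains open whether the same bound holds when polyhedral state constraints are imposed between samples. Further questions are whether the exponent can be made independent of $r$, and whether it can be made small enough for computation.

## Appendix: Proof of Lemma 1

We use the following result of Naor and Naor [15]. For all $M$ and $\vartheta>0$, one can construct in time polynomial in $M/\vartheta$ a multiset in $\mathbb F_2^M$ on which every nontrivial character has mean at most $\vartheta$ in absolute value. By Fourier expansion, $k$ linearly independent forms vanish simultaneously on at most a fraction $2^{-k}+\vartheta$ of this multiset.

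In this appendix, cells may have any integer height. Put $D_a=|a-s|+2^h$ and, for $j\ge h$,
$$\omega(j)=\sum_a\min(1,2^j/D_a),\qquad G(j)=\sum_{i=h+1}^j\omega(i).$$
The function $\omega$ is nondecreasing. Since some $D_a\le2^{h+1}$, we have $\omega(h)\ge1/2$ and $1\le\omega(j)\le d$ for $j>h$. Hence $j-h\le G(j)\le(j-h)\omega(j)$.

*Step 1: A bound on the product.* Suppose that $2^j\le|t-s|<2^{j+1}$ with $j\ge h$, and that $t$ differs from every $a$. Let $N_i=\#\{a:|t-a|<2^i\}$. For every $a$,
$$\log\frac{|t-a|}{D_a}\ge\log^+\frac{2^j}{D_a}-24\min\Big(1,\frac{2^j}{D_a}\Big)-\log^+\frac{2^j}{|t-a|}.$$
For $D_a\ge2^{j+3}$, this follows from $|t-a|\ge D_a-3\cdot2^j$ and $\log(1-x)\ge-2x$ on $[0,1/2]$. For $D_a<2^{j+3}$, it follows from $\log(2^j/D_a)\ge\log^+(2^j/D_a)-3$.

Summing a geometric series gives
$$\sum_{i\le j}\min(1,2^i/D_a)\le\log^+(2^j/D_a)+3\min(1,2^j/D_a).$$
Also, $\sum_a\log^+(2^j/|t-a|)\le\sum_{i\le j}N_i$. Therefore
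$$\log\prod_a\frac{|t-a|}{D_a}\ge G(j)-27\omega(j)-\sum_{i\le j}N_i. \tag{14}$$
For $i\le j$, every point counted by $N_i$ has $D_a\le2^{j+2}$, so
$$N_i\le4\omega(j). \tag{15}$$

*Step 2: Heights of the checks.* Put $\eta_0=L$. While $\eta_k>h$, define
$$\xi_k=\lfloor\log G(\eta_k)\rfloor,\qquad\nu_k=\lceil\log\omega(\eta_k)\rceil,\qquad\delta_k=\max(1,2^{\xi_k-\nu_k-7}),\qquad\eta_{k+1}=\eta_k-\delta_k .$$
Then
$$\delta_k\ge\frac{G(\eta_k)}{512\,\omega(\eta_k)},\qquad\text{and}\qquad\delta_k\le\frac{G(\eta_k)}{128\,\omega(\eta_k)}\ \text{ if }\delta_k\ge2. \tag{16}$$
In particular $\eta_{k+1}\ge h$, so the sequence ends at $\eta_Q=h$ for some $Q$.

At each step, either $\omega$ is at least halved or $G$ is multiplied by at most $1-2^{-10}$. Both remain at least 1 before the last step. Thus $Q\le\bar Q:=\lceil2^{10}\log(2dL)\rceil$. Put $\nu_Q=\nu_{Q+1}=0$. The sequence $\nu$ is nonincreasing, and $2^{\nu_k-1}\le\omega(\eta_k)$ for $k\le Q$.

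*Step 3: Choice of the checks.* For each height $j<L$, prepare a sequence of $\lceil\log d\rceil+8+\bar Q$ parity checks on the bits $j,\dots,L-1$. Draw all their coefficients jointly from one small-bias multiset with $\vartheta=2^{-\bar Q}/(96d)$. For $1\le k\le Q$, put $n_k=\nu_{k-1}-\nu_{k+1}+8$.

Consider the pairs $(a,C)$ in which $C$ is a cell of height $\eta_k$ that does not contain $s$ but contains a point at distance less than $2^{\eta_k}$ from $a$. Each $a$ occurs in at most three pairs. For $0\le x\le\bar Q$, let $Z_k(x)$ count the pairs for which $C$ agrees with $s$ on:

- the first $n_i$ checks of height $\eta_i$, for every $1\le i<k$;
- the first $n_k+x$ checks of height $\eta_k$.

For a given pair, let $k_0\in[\![1,k]\!]$ be the first index for which $C$ and $s$ lie in different cells of height $\eta_{k_0}$. Then $D_a\le2^{\eta_k}+2^{\eta_{k_0-1}}+2^h\le2^{\eta_{k_0-1}+1}$. At most $6\omega(\eta_{k_0-1})\le6\cdot2^{\nu_{k_0-1}}$ pairs therefore share this value of $k_0$.

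For such a pair, the checks of heights $\eta_{k_0},\dots,\eta_k$ impose nonzero linear conditions on disjoint groups of coefficients. Their number is
$$x+\sum_{i=k_0}^kn_i\ge x+\nu_{k_0-1}-\nu_{k+1}+8(k-k_0+1).$$
Summing over $k_0$ gives $\mathbb E\,Z_k(x)\le\frac6{255}2^{\nu_{k+1}-x}+3d\vartheta$. By Markov's inequality,
$$\Pr\big[Z_k(x)>2^{\nu_{k+1}-3}\big]\le\tfrac{48}{255}\,2^{-x}+24d\vartheta\le2^{-x-1}.$$

Let $x_k$ be the number of $x\in[\![0,\bar Q]\!]$ for which this event occurs. Then $\mathbb E\,x_k<1$, so some element of the multiset gives $\sum_kx_k<Q$. Fix such an element. Since $Z_k$ is nonincreasing,
$$Z_k(x_k)\le2^{\nu_{k+1}-3}\qquad\text{for }1\le k\le Q. \tag{17}$$

Put $h_0=\lceil4\log K\rceil+1$. Our list consists of the following checks, where bits beyond $L-1$ are omitted:

- the first $n_k+x_k$ checks of height $\eta_k$, for $1\le k\le Q$;
- the single bits $\eta_k$ and $\eta_k+1$, for $1\le k\le Q$;
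- the single bits $h,\dots,h+h_0$.

Its length is at most $2\nu_0+11Q+h_0+1=O(\log(dLK))$.

The list is determined by the element of the multiset, by $h$ and $Q$, and by the sequences $(\xi_k)$, $(\nu_k)$ and $(x_k)$. The first two sequences are monotone, with length and range $O(\bar Q)$. The third is nonnegative with sum less than $Q$. Each has $2^{O(\bar Q)}=(2dL)^{O(1)}$ possibilities. We obtain $\mathcal H$ by enumerating all such data whose heights descend from $L$ to $h$. This family does not depend on $s$ or on the points $a$.

*Step 4: Verification.* Let $t$ agree with $s$ on the list, with $\lfloor t/2^h\rfloor\ne\lfloor s/2^h\rfloor$, and let $2^j\le|t-s|<2^{j+1}$. Agreement on the bits $h,\dots,h+h_0$ forces $j\ge h+h_0$.

Agreement on the bits $\eta_k$ and $\eta_k+1$ forces $|t-s|<2^{\eta_k}$ or $|t-s|>3\cdot2^{\eta_k}$, so $j\ne\eta_k$. As $j<L$, we have $\eta_{k+1}<j<\eta_k$ for some $k$. Then $\delta_k\ge2$, and (16) gives
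$$G(j)\ge G(\eta_k)-\delta_k\omega(\eta_k)\ge127\,\delta_k\,\omega(j). \tag{18}$$

For $l>k$, the cell of height $\eta_l$ containing $t$ does not contain $s$, so $N_{\eta_l}\le Z_l(x_l)$. For $l=Q$, inequality (17) gives $N_h=0$. Thus $|t-a|\ge2^h$ for every $a$. For $k<l<Q$, it gives $N_{\eta_l}\le\omega(\eta_{l+1})/4$. Together with (15), this yields
$$\sum_{i\le j}N_i\le4\delta_k\omega(j)+\frac14\sum_{l=k+1}^{Q-1}\delta_l\,\omega(\eta_{l+1})\le4\delta_k\omega(j)+\frac{G(j)}4 .$$
Substituting in (14) and using (18), we conclude that
$$\log\prod_a\frac{|t-a|}{D_a}\ge\Big(\frac34-\frac{31}{127}\Big)G(j)\ge\frac{j-h}2\ge\log K+\frac{j+1-h}4 .$$
The last inequality uses $j-h\ge h_0$. This proves (4). ∎
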